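# The Price of Fixing the Topology Is Θ(log log n) for One-Peer Finite-Time Consensus of Logarithmic Period

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronous decentralized learning, a round lasts as long as its slowest link, called the Bottleneck Communication Delay (BCD). Hata and Niwa (2026) reduce the BCD by fixing a topology and optimizing the node assignment, and they leave the joint optimization of the two open. We determine how much is lost by fixing the topology, for one-peer doubly stochastic topologies that reach exact consensus in finite time. Delays form an arbitrary metric on $n$ nodes. The benchmark is the least total BCD of any such topology with at most $L\log n$ rounds, designed with full knowledge of the delays.

For $3\le L\le\log n$, we construct one delay-independent topology with $O(L\log n)$ rounds. An $O(n^2\log n)$-time assignment brings it within a factor $O(L\log\log n)$ of the benchmark on every metric. Conversely, for $L$ between an absolute constant and $(\log n)^{1/4}$, every topology of this kind fixed in advance loses $\Omega(L\log\log n)$ on some metric, under every assignment. For a sufficiently large constant $L$, the price of fixing the topology is therefore $\Theta(\log\log n)$, whereas one-peer circulant topologies lose $\Omega(\log n)$. For Euclidean delays in fixed dimension with an additive overhead, the same solver is within a constant factor of the optimum over all periods.

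## 1. Introduction

Decentralized learning alternates local updates with parameter mixing over a sparse topology. A central line of work designs topologies in which every node has one peer per round and all nodes hold the exact average after $O(\log n)$ rounds. Examples are the 1-peer hypercube (Shi et al., 2016) and the 1-peer exponential graph (Ying et al., 2021) when $n$ is a power of two, and the Base-2 graph (Takezawa et al., 2023) for every $n$.

These designs count rounds. When nodes are geographically distributed, rounds differ in cost, because each one waits for its slowest link. Hata and Niwa (2026) formalize this cost as the Bottleneck Communication Delay (BCD). They take a circulant topology as given and search for a good assignment of its virtual nodes to physical nodes. They name the joint optimization of topology and assignment as future work.

Two questions remain. Can the joint problem be approximated well? And how much is lost by choosing the topology before seeing the delays? A guarantee relative to the best assignment of the same topology answers neither. For example, a single remote node delays every round of the 1-peer exponential graph under every assignment, although a constant number of long rounds would suffice.

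This paper addresses both questions for one-peer, doubly stochastic, finite-time topologies under metric delays. Let $\mathrm{OPT}_L$ be the jointly optimal total BCD among such topologies with at most $L\log n$ rounds. For constant $L$, the guarantee available from existing topologies is a factor $O(\log n)$. There are three contributions.

**A Universal Topology and Its Solver (Sec. 4.1–4.3).** We lower-bound $\mathrm{OPT}_L$ by a quantity that can be read from the sorted delay matrix. We then give a single topology with $O(L\log n)$ rounds and an assignment solver whose total BCD is $O(L\log\log n)\cdot\mathrm{OPT}_L$ on every metric, for $3\le L\le\log n$ (Theorem 1).

**Constant-Factor Optimality for Euclidean Delays (Sec. 4.3).** Suppose that delays are Euclidean distances in fixed dimension plus an overhead. For every placement of the nodes, the same solver is then optimal up to a constant among one-peer finite-time topologies of any period (Theorem 2). One-peer circulant topologies lose a factor $\Omega(\log n)$ already on a line (Corollary 1).

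**A Matching Lower Bound for All Fixed Topologies (Sec. 5).** For $L_0\le L\le(\log n)^{1/4}$, where $L_0$ is an absolute constant, we exhibit three metrics. Every one-peer finite-time topology, whatever its weights and period, loses $\Omega(L\log\log n)$ on at least one of them (Theorem 3). In this range Theorem 1 is thus optimal in both $n$ and $L$.

## 2. Problem Formulation

Logarithms are to base 2. Throughout, $k=\log n$, and $L$ is an integer with $3\le L\le k$. All statements assume that $n$ exceeds an absolute constant, and all implied constants are absolute.

**(a) Finite-Time Consensus.** Let $V=\{0,\dots,n-1\}$. A mixing round replaces the matrix $X$ of local parameters by $XW$.

**Definition 1** (One-Peer Finite-Time Topology). A matrix is *one-peer* if it is nonnegative, doubly stochastic, and has at most one positive off-diagonal entry in each row and each column. A *finite-time topology* of *period* $\tau$ is a sequence $\mathcal W=(W^{(1)},\dots,W^{(\tau)})$ of one-peer matrices with
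$$W^{(1)}\cdots W^{(\tau)}=\tfrac1n\mathbf 1\mathbf 1^\top .$$

From here on, "finite-time topology" always includes the one-peer condition. Directed links, unequal weights, idle nodes and swaps are all allowed.

**(b) Total BCD and Joint Optimization.** The delays between physical nodes form a metric $d$ of diameter $D$. Under an assignment (a bijection) $\pi$, round $t$ has BCD
$$r_t=\max\{d(\pi(i),\pi(j)) : W^{(t)}_{ij}>0\}.$$
The *total BCD* is $T(\mathcal W,\pi;d)=\sum_t r_t$. This is $\tau$ times the objective of Hata and Niwa. Define
$$T(\mathcal W;d)=\min_\pi T(\mathcal W,\pi;d),\qquad \mathrm{OPT}_L(d)=\min\{T(\mathcal W;d):\mathcal W\text{ is finite-time of period}\le Lk\}.$$
The second minimum is over a nonempty set, because the Base-2 graph has period at most $2k+2$. The *price of fixing the topology* is
$$\mathrm{Price}_L(n)=\inf_{\mathcal W}\ \sup_d\ \frac{T(\mathcal W;d)}{\mathrm{OPT}_L(d)},$$
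where $\mathcal W$ ranges over finite-time topologies of any period.

**Proposition 1.** *Every finite-time topology has at least $k$ non-identity rounds, and its total BCD is at least $D$ under every assignment.*

*Proof.* Every entry of the product is positive, so the value of each node reaches every other node. The number of nodes it has reached at most doubles in a non-identity round. It travels a distance of at most $r_t$ in round $t$. ∎

Since every round costs at most $D$, any finite-time topology of period $O(\log n)$ is an $O(\log n)$-approximation under any assignment. This is the baseline to improve.

## 3. Related Works

**(a) Delay-Aware Solvers.** BTSP-MSR (Hata and Niwa, 2026) is compared with the best assignment of a given circulant digraph. Its worst-case ratio for the 1-peer exponential graph is $O(n/\log n)$. Marfoq et al. (2020) design static rings and trees with small cycle time. Könemann et al. (2005) give an $O(\sqrt{\log n})$-approximation for bounded-degree spanning trees of minimum diameter, and Sourav et al. (2016) study information spreading with link latencies. These works do not optimize over doubly stochastic finite-time topologies.

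**(b) Finite-Time Topologies.** Takezawa et al. (2023) and Nguyen et al. (2023) construct and analyze finite-time sequences without a delay metric. Jiang et al. (2024) factor the averaging matrix into intra-cluster and inter-cluster steps for a given partition. The last two steps in the proof of Lemma 2 are the two-block exchange used by Takezawa et al. and Jiang et al. To our knowledge, no earlier work improves on the $O(\log n)$ baseline for the joint problem or bounds the price of fixing the topology beyond it.

**(c) Oblivious Algorithms.** The routine in Sec. 4.2 has the communication pattern of the recursive FFT (Bailey, 1990; Frigo et al., 1999). A $\log\log n$ overhead for the FFT is known in hierarchical memory (Aggarwal et al., 1987), and Bilardi et al. (2016) study algorithms that are oblivious to the parameters of a hierarchical network. We take the pattern from this literature. The new elements are its comparison with all finite-time topologies on arbitrary metrics, and the lower bound for all fixed topologies. We also use three standard tools: farthest-point clustering (Gonzalez, 1985), shifting (Hochbaum and Maass, 1985) and ball growing (Awerbuch, 1985).

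## 4. Proposed Method

The topology performs almost all of its averaging inside a fixed set of nested blocks, and it moves the other values into those blocks by permutations. The solver places the blocks where the physical network is dense at every scale. Sec. 4.1 shows that enough such places exist whenever the joint optimum is small. Sec. 4.2 describes the topology and the solver, and Sec. 4.3 gives their guarantees.

### 4.1. Lower Bound on the Joint Optimum Using a Tractable Term

Let $B(u,r)$ be the closed ball of radius $r$ around a physical node $u$.

**Definition 2** (Growth Cost). For an integer $1\le\ell\le k$, let $\rho_\ell(u)$ be the least $r$ with $|B(u,r)|\ge2^\ell$. The *growth cost* of $u$ is $p(u)=\max_\ell \rho_\ell(u)/\ell$.

Thus $p(u)$ is the delay per doubling of the neighborhood of $u$, at the worst scale.

**Lemma 1** (Many Nodes Have Small Growth Cost). *For every metric $d$, at least $n/(2L)$ nodes satisfy $p(u)\le 16\,\mathrm{OPT}_L(d)/k$.*

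The proof, in Appendix B, is a compression argument. If most nodes had large growth cost, the destination of a value could be described with fewer than $\log n$ bits.

### 4.2. The Universal Topology and Its Solver

**(a) Averaging by Recursive Transposition.** A *routine* on a set of nodes is a sequence of symmetric one-peer matrices that averages this set exactly.

Put $N_{-1}=1$ and $N_j=2^{2^j}$ for $j\ge0$. A level-$(-1)$ block is a single node. A level-$j$ block is an ordered list of $N_j/N_{j-1}$ disjoint level-$(j-1)$ blocks, so it has $N_j$ nodes. For $j\ge1$, we view it as an $N_{j-1}\times N_{j-1}$ array whose rows are its sub-blocks.

The routine $\mathcal A_0$ averages the two nodes of a level-0 block in one round. For $j\ge1$, the routine $\mathcal A_j$ has three steps:

1. Run $\mathcal A_{j-1}$ on all rows in parallel.
2. Transpose the array in one swap round.
3. Run $\mathcal A_{j-1}$ on all rows again.

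After step 2, each row contains one copy of every row mean. Hence $\mathcal A_j$ averages the block.

**(b) From Blocks to All Nodes.**

**Lemma 2** (Assembly). *Let $w$ be an integer with $k/8\le w\le k$. Let $V_1,\dots,V_q\subseteq V$ be disjoint sets of size $2^w$, each with a copy of the same routine. Put $s=\lceil n/(q2^w)\rceil$. Then there is a finite-time topology with symmetric matrices, depending only on these data, that consists of at most $24s$ passes and at most $96s+2$ further rounds. Each pass runs the routine in parallel on some of the $V_i$.*

Let $m=2^h$ be the power of two in $(k/8,k/4]$, and let $q=\lceil n/(4L2^m)\rceil$. Fix $q$ disjoint level-$h$ blocks of virtual nodes. The *universal topology* $\mathcal U_{n,L}$ is the result of Lemma 2 for these blocks and the routine $\mathcal A_h$. It does not depend on $d$. Here $s\le4L$ and $\mathcal A_h$ has $2m-1$ rounds, so the period is $O(L\log n)$.

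**(c) Node Assignment.** For $0\le j\le h$, put
$$\ell_j=2^{j+1}+\lceil\log L\rceil+2,\qquad K_j=\lfloor n2^{-\ell_j}\rfloor .$$
For large $n$ we have $\ell_j\le 3k/4$, and so $1\le K_j\le n/(16L)$.

**Algorithm 1** (Select-and-Nest)

*Input:* the metric $d$ and the integer $L$. *Output:* an assignment $\pi$ of $\mathcal U_{n,L}$.

1. **(1st stage) Selection.** Let $G$ consist of the $\lceil n/(2L)\rceil$ physical nodes of smallest growth cost.
2. Order $G$ so that each node is a farthest one from the set of its predecessors.
3. **(2nd stage) Nesting.** Regard each node of $G$ as a level-$(-1)$ block and as its own representative.
4. For $j=0,\dots,h$:
   - Partition $G$ into $K_j$ clusters by attaching each node to the nearest of the first $K_j$ nodes.
   - For each cluster, take the level-$(j-1)$ blocks whose representatives lie in it. Group them into as many level-$j$ blocks as possible, and discard the rest.
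   - Give each new block the representative of its first sub-block.
5. Map the $q$ virtual blocks onto $q$ of the level-$h$ blocks, preserving the nested order. Assign the other nodes arbitrarily.

Let $R_j$ be the largest distance from a node of $G$ to the nearest of the first $K_j$ nodes. By the farthest-point rule, **the first $K_j+1$ nodes are pairwise at least $R_j$ apart.**

**Lemma 3** (Total BCD Upper Bound). *Algorithm 1 is well defined, runs in time $O(n^2\log n)$, and satisfies*
$$T(\mathcal U_{n,L},\pi;d)=O(L)\cdot\Big(D+k\sum_{j=0}^h2^{-j}R_j\Big).\tag{1}$$

Lemmas 2 and 3 are proved in Appendix B.

### 4.3. Approximation Ratio Analyses

Lemma 1 shows that each of the $O(\log\log n)$ levels in (1) contributes, on average, $O(\mathrm{OPT}_L)$ to the bracket. This gives the general guarantee.

**Theorem 1** (Approximation Ratio on Arbitrary Metrics). *Let $3\le L\le\log n$. For every metric $d$, the output of Algorithm 1 satisfies*
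$$T(\mathcal U_{n,L},\pi;d)=O(L\log\log n)\cdot\mathrm{OPT}_L(d).$$

In the delay model of Hata and Niwa (their Assumption 1), the ratio becomes constant and the benchmark needs no bound on its period. No assumption on the node positions is required.

**Theorem 2** (Approximation Ratio on Euclidean Delays). *Let $d(u,v)=b+\|z_u-z_v\|$ for $u\ne v$, with $b>0$ and arbitrary points $z_u\in\mathbb R^\gamma$. With $L=3$, Algorithm 1 achieves total BCD $O(\gamma D+b\log n)$. Every finite-time topology, of any period, has total BCD at least $\max\{D,\,b\log n\}$.*

Both theorems are proved in Appendix C.

**Corollary 1** (Circulant Topologies Lose a Logarithmic Factor). *There is a metric of the above form with $\gamma=1$ on which Algorithm 1 achieves total BCD $O(1)$, while every finite-time topology of circulant matrices has total BCD at least $\log n$ under every assignment. The same lower bound holds for the 1-peer exponential graph for every $n$.*

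*Proof.* Put one node at $1$ and all others at $0$, and let $b=1/k$. Theorem 2 gives the upper bound. In a non-identity circulant round every node communicates, so the round costs at least 1. There are at least $k$ such rounds, by Proposition 1 or by the definition of the 1-peer exponential graph. ∎

**Consequence for Decentralized SGD.** Hata and Niwa (Appendix B.4) estimate the runtime of decentralized SGD from the rate of Koloskova et al. (2020). For a finite-time topology with total BCD $T$ and period $\tau$, their estimate has the form $T\cdot(c_1/\tau+c_2/\sqrt\tau+c_3)$, where the $c_i\ge0$ depend only on the learning problem. Pad $\mathcal U_{n,L}$ with identity rounds, if needed, so that its period is at least $Lk$. Its estimate is then within the factor of Theorem 1 of the best estimate among finite-time topologies of period at most $Lk$.

## 5. Optimality Among Fixed Topologies

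**Theorem 3** (Lower Bound for Every Fixed Topology). *There is an absolute constant $L_0$ with the following property. For $L_0\le L\le(\log n)^{1/4}$, there are three metrics $d_1,d_2,d_3$ on $n$ nodes such that every finite-time topology $\mathcal W$, of any period, satisfies*
$$\max_{i\in\{1,2,3\}}\frac{T(\mathcal W;d_i)}{\mathrm{OPT}_L(d_i)}=\Omega(L\log\log n).$$
*Together with Theorem 1, this gives $\mathrm{Price}_L(n)=\Theta(L\log\log n)$ in this range.*

**(a) Three Physical Networks.** Let $m=2^h$ be as in Sec. 4.2, and put $g=\lceil\sqrt k\rceil$ and $y=g+2$.

Let $H_1$ be the cube-connected cycles graph (Preparata and Vuillemin, 1981). Its vertices are the pairs $(x,a)\in\{0,1\}^m\times\mathbb Z_m$, and we call $a$ the *head*. Its edges form three perfect matchings:

- $\sigma_1$ exchanges heads $2i$ and $2i+1$.
- $\sigma_2$ exchanges heads $2i+1$ and $2i+2$.
- $\sigma_3$ flips bit $a$ of $x$.

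For every $g\ge4$ and every even $N\ge2^{g+1}$, there is a cubic graph on $N$ vertices with girth at least $g$ (Erdős and Sachs, 1963). Take $N=2^{g+1}$ and let $Y$ be the bipartite double cover. It has $2^y$ vertices and girth at least $g$. By König's theorem, its edges split into perfect matchings $\sigma_1',\sigma_2',\sigma_3'$.

Let $H_2$ have vertex set $V(H_1)\times V(Y)$, with $(v,z)$ adjacent to $(\sigma_cv,\sigma_c'z)$ for $c=1,2,3$. Both projections are covering maps, so $H_2$ is cubic with girth at least $g$.

For $i=1,2$, take $\lfloor n/|H_i|\rfloor$ disjoint copies of $H_i$ and add isolated vertices to reach $n$ nodes. Let $d_i$ be the graph distance truncated at $k$.

For the third metric, put $L'=\lfloor L/L_0\rfloor$ and choose a cluster of $\lceil n/L'\rceil$ nodes. Let $d_3$ equal $1/k$ between distinct nodes of the cluster and $1$ between all other distinct pairs.

**Lemma 4** (Each Network Has a Fast Topology). *If the absolute constant $L_0$ is large enough, then $\mathrm{OPT}_L(d_1)=O(k)$, $\mathrm{OPT}_L(d_2)=O(k)$ and $\mathrm{OPT}_L(d_3)=O(L)$.*

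**(b) No Topology Suits All Three.** Links that are short in $H_1$ can be cut into bounded pieces by deleting few nodes. In $H_2$, every such piece breaks further into trees, which have much smaller separators. Links that are short in both networks therefore spread a value very little.

Let $\omega$ be the largest power of two that is at most $k^{1/16}$.

**Lemma 5** (Common Short Links Have Small Separators). *Transfer $d_1$ and $d_2$ to $V$ by two arbitrary assignments. Let $C\subseteq V$, and let $1\le\ell\le\omega$ be an integer. Let $\Gamma$ be the graph on $C$ that joins two nodes if they are within distance $\ell$ in both metrics. Then there is a set $Z\subseteq C$ with $|Z|\le3|C|/\omega^2$ such that every component of $\Gamma-Z$ has at most $M=3\omega^22^\ell$ nodes.*

The metric $d_3$ forces most rounds to stay within an $O(1/L)$ fraction of the nodes. Lemma 5 then forces $\Omega(Lk/\ell)$ rounds to be longer than $\ell$ in $d_1$ or in $d_2$. This holds for $\Omega(\log\log n)$ dyadic values of $\ell$, and summing over them gives Theorem 3. Appendix D contains the proofs.

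## 6. Conclusion

For one-peer doubly stochastic finite-time consensus under metric delays, we determined the loss from fixing the topology and optimizing only the assignment. Against jointly designed topologies of period at most $L\log n$, with $L_0\le L\le(\log n)^{1/4}$, it is $\Theta(L\log\log n)$. The bound is attained by one explicit topology and an $O(n^2\log n)$-time solver. For constant $L$ this is exponentially smaller than the loss of one-peer circulant topologies. For Euclidean delays in fixed dimension, the loss is a constant.

## A. Limitations and future work

**Class of topologies.** The benchmark consists of one-peer, nonnegative, doubly stochastic, finite-time topologies under static metric delays. Topologies that contract the disagreement only by a constant factor per period, such as those of Song et al. (2022), lie outside it. They can have a smaller runtime estimate for decentralized SGD.

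**Constants.** The results are asymptotic, and we report no experiments. The period of $\mathcal U_{n,L}$ can exceed the benchmark's budget $L\log n$ by a constant factor. The constants are not optimized, and the threshold on $n$ in Theorem 3 is far beyond practical sizes.

**Delay-dependent design.** Theorem 3 is unconditional, but it concerns only topologies fixed in advance. We do not know whether a polynomial-time solver that adapts the topology to $d$ can approximate $\mathrm{OPT}_L$ within a constant on all metrics.

## B. Proofs of Lemmas 1–3 (Sec. 4.1–4.2)

### B.1. The Token Walk

Given a finite-time topology, let $\xi_0$ be uniform on $V$, and let $\Pr(\xi_t=j\mid\xi_{t-1}=i)=W^{(t)}_{ij}$. Each $\xi_t$ is uniform, because the matrices are doubly stochastic. In each round, the token either stays or moves to the unique out-neighbor of its position. Moreover, $\xi_\tau$ is uniform given $\xi_0$.

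**Coding bound.** Suppose that the walk is encoded by a binary message. Suppose also that a decoder who knows $\xi_0$ can read the message from left to right, recognize its end, and recover $\xi_\tau$. Then the expected length of the message is at least $k$.

Indeed, for each value of $\xi_0$ the possible messages form a prefix code. By the source coding inequality (Cover and Thomas, 2006, Ch. 5), the expected length is at least
$$H(\text{message}\mid\xi_0)\ge H(\xi_\tau\mid\xi_0)=k.$$

### B.2. Proof of Lemma 1

Fix a topology of period $\tau\le Lk$ and an assignment with total BCD $T=\mathrm{OPT}_L(d)$. Identify virtual and physical nodes through this assignment.

Put $P=16T/k$, and call $u$ *cheap* if $p(u)\le P$. For every other node, fix $\ell(u)$ with $\rho_{\ell(u)}(u)>P\ell(u)$. Then
$$|B(u,P\ell(u))|<2^{\ell(u)},\qquad P\ell(u)<D\le T,\tag{2}$$
where the last inequality is Proposition 1.

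Encode the walk as follows. Start at $t=0$, and repeat while $t<\tau$.

- If $\xi_t$ is cheap, write one bit saying whether the token moves in round $t+1$. Increase $t$ by one.
- Otherwise, let $\ell=\ell(\xi_t)$. Let $t'\in[t,\tau]$ be the largest index with $r_{t+1}+\dots+r_{t'}\le P\ell$. Then $\xi_{t'}\in B(\xi_t,P\ell)$, so by (2) it can be specified with $\ell$ bits. If $t'=\tau$, stop. Otherwise, write one more bit for round $t'+1$ and set $t=t'+1$.

The decoder knows $t$ and $\xi_t$ at the start of every step, so it can follow this procedure.

Consider the steps of the second kind. They cover disjoint sets of rounds. Each of them, except possibly the last, covers rounds of total BCD greater than $P\ell$. The last has $P\ell<T$ by (2). Their values of $\ell$ therefore sum to at most $2T/P$. Each uses at most $\ell+1\le2\ell$ bits, so together they use at most $4T/P=k/4$ bits.

The number of steps of the first kind is at most the number of times $t<\tau$ at which $\xi_t$ is cheap. If a fraction $f$ of the nodes is cheap, this number has expectation $f\tau$. The coding bound gives $k\le k/4+fLk$. Hence $f\ge1/(2L)$. ∎

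### B.3. Proof of Lemma 2

Every permutation is a product of two involutions, since a cyclic rotation is a product of two reflections. Any permutation of the values can therefore be performed in two symmetric swap rounds.

*Averaging a family of sets.* A family of disjoint sets of size $2^w$ has at most $sq$ members. Split it into at most $s$ batches of at most $q$ members each. For each batch, permute the values of its members into distinct sets $V_i$, run the routine on those $V_i$ only, and apply the inverse permutation. This averages every member and leaves all other values unchanged. It takes at most $s$ passes and $4s$ further rounds.

*Averaging a large cube.* Choose $A\subseteq V$ with $|A|=2^{\lfloor k\rfloor}$, and identify it with $\{0,1\}^{\lfloor k\rfloor}$. Cover the coordinates by at most eight sets of exactly $w$ coordinates each; these sets may overlap. For each such set in turn, average the subcubes in which exactly these coordinates vary. This averages $A$ using at most $8s$ passes and $32s$ further rounds.

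*Averaging all nodes.* If $A=V$, we are done. Otherwise let $A'=V\setminus A$. Since $|A'|<|A|$, we can match $A'$ into $A$. Put $\theta=|A|/n$ and perform five steps.

1. Average $A$, obtaining a common value $a$.
2. Swap along the matching. Every node of $A'$ now holds $a$.
3. Average $A$, obtaining a common value $a'$. The sum is preserved, so the global mean is $(1-\theta)a+\theta a'$.
4. Mix each matched pair symmetrically with off-diagonal weight $\theta$. Every node of $A'$ now holds the global mean.
5. Average $A$. The sum is preserved, so its nodes also hold the global mean.

In total, this uses at most $24s$ passes and $96s+2$ further rounds. ∎

### B.4. Proof of Lemma 3

At level $j$, each cluster discards fewer than $N_j$ nodes. The total number discarded is at most
$$\sum_jK_jN_j\le\frac n{4L}\sum_{j\ge0}2^{-2^j}<\frac n{4L}.$$
Since $|G|\ge n/(2L)$, the level-$h$ blocks cover at least $n/(4L)$ nodes. There are thus at least $q$ of them, and step 5 is possible.

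Sorting the rows of the delay matrix gives all growth costs in time $O(n^2\log n)$. The farthest-point order and the clusters take time $O(n^2)$.

Two representatives in the same level-$j$ cluster are at most $2R_j$ apart. By induction, every node of a level-$j$ block is within $2(R_0+\dots+R_j)$ of the block's representative. Hence the block has diameter at most $4(R_0+\dots+R_j)$.

The routine $\mathcal A_h$ has $2^{h-j}$ rounds of level $j$. These are the transpositions for $j\ge1$ and the pair averages for $j=0$, and each stays inside level-$j$ blocks. One pass therefore has total BCD at most
$$\sum_{j=0}^h2^{h-j}\cdot4\sum_{i\le j}R_i\ \le\ 8m\sum_{i=0}^h2^{-i}R_i .$$
There are at most $96L$ passes. There are at most $384L+2$ further rounds, each with BCD at most $D$. Since $m\le k/4$, this proves (1). ∎

## C. Approximation Ratio Analyses (Sec. 4.3)

### C.1. Proof of Theorem 1

Put $P=16\,\mathrm{OPT}_L(d)/k$. By Lemma 1, every $u\in G$ has $p(u)\le P$. In particular, $|B(u,P\ell_j)|\ge2^{\ell_j}$ for every $j$.

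Suppose that $R_j>2P\ell_j$. Then the balls of radius $P\ell_j$ around the first $K_j+1$ nodes of $G$ are disjoint. Together they contain at least $(K_j+1)2^{\ell_j}>n$ nodes, which is impossible. Hence $R_j\le2P\ell_j$, and
$$\sum_{j=0}^h2^{-j}R_j\le2P\sum_{j=0}^h\big(2+2^{-j}(\log L+3)\big)\le4P(h+\log L+4).$$
Both $h$ and $\log L$ are at most $\log k$, and $D\le\mathrm{OPT}_L(d)$. Substituting into (1) proves the theorem. ∎

### C.2. Proof of Theorem 2

Since $\ell_j\le3k/4$, we have $K_j+1>n^{1/4}$. The first $K_j+1$ nodes of $G$ have pairwise Euclidean distance at least $\varepsilon=R_j-b$, and $\varepsilon\le D$.

If $\varepsilon>0$, the open Euclidean balls of radius $\varepsilon/2$ around these points are disjoint and lie in one ball of radius $3D/2$. Comparing volumes gives $n^{1/4}\le(3D/\varepsilon)^\gamma$. In every case, therefore,
$$R_j\le b+3D\,2^{-k/(4\gamma)} .$$
Since $x2^{-x}\le1$, we have $k\,2^{-k/(4\gamma)}\le4\gamma$. So (1) with $L=3$ is $O(\gamma D+bk)$.

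The lower bound follows from Proposition 1, because every non-identity round costs at least $b$. ∎

## D. Proofs of Lemmas 4–5 and Theorem 3 (Sec. 5)

### D.1. Proof of Lemma 4

**A routine on $H_1$.** For $i=0,\dots,h-1$, average $(x,a)$ with $(x,a')$, where $a'$ differs from $a$ only in binary digit $i$. Round $i$ costs at most $2^i$. Afterwards the value at $(x,a)$ depends only on $x$. Hence each layer $\{0,1\}^m\times\{a\}$ has the same mean as the whole graph.

Next, repeat the following four rounds $m/2$ times: average along $\sigma_3$, swap along $\sigma_1$, average along $\sigma_3$, swap along $\sigma_2$. The values of each layer travel together around the cycle of heads in a fixed direction. They are averaged once along each of the $m$ coordinates, so all values become the mean.

This routine has $h+2m$ rounds and total BCD at most $3m$.

**A routine on $H_2$.** Call $\{v\}\times V(Y)$ the *fiber* of $v$. We first average every fiber.

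Every ball of radius $2y$ in $H_1$ has at least $2^y$ vertices, because one can advance the head $y\le m$ times and flip any subset of the bits passed. A covering map sends balls onto balls, so the same bound holds in $H_2$.

Choose a maximal set of centers in $H_2$ with pairwise distances greater than $4y$. Attach every vertex to a nearest center. Each resulting cell has diameter at most $8y$ and contains the ball of radius $2y$ around its center. So at least half of each cell can be divided into sets of exactly $2^y$ vertices. The number of these sets is at least half the number of fibers.

Process the fibers in two batches. For each batch, permute the values of its fibers into these sets, average each set by the $y$ rounds of a hypercube, and permute back. This takes $2(y+4)$ rounds. Its total BCD is at most $2(8y^2+4k)=O(k)$.

Now lift the routine on $H_1$. Whenever it pairs $v$ with $v'$, lift a shortest path from $v$ to $v'$. This gives a perfect matching between the two fibers whose pairs are joined by paths of the same length. Use this matching with the same weights. On vectors that are constant on fibers, the lifted round acts as the original round. The resulting routine averages $H_2$ in $O(k)$ rounds with total BCD $O(k)$.

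**Assembly.** The graphs $H_1$ and $H_2$ have $2^{m+h}$ and $2^{m+h+y}$ vertices. Both exponents lie in $[k/8,k/2]$, and in each case the copies cover at least half of the nodes. Apply Lemma 2 with $s\le2$ and $D\le k$. For each of $d_1$ and $d_2$, this gives a topology of period $O(k)$ and total BCD $O(k)$.

For $d_3$, divide at least half of the cluster into sets of size $2^m$, and use the hypercube routine on them. It has $m$ rounds and total BCD $m/k\le1$. Lemma 2 with $s\le2L'$ gives period $O(L'k)$ and total BCD $O(L')$.

The constants in these three periods do not depend on $L_0$, and $1\le L'\le L/L_0$. So all three periods are at most $Lk$ when $L_0$ is large enough. ∎

### D.2. Proof of Lemma 5

Put $\eta=\omega^{-2}$. Since $\ell<k$, each edge of $\Gamma$ corresponds to a path of length at most $\ell$ in a copy of $H_1$, and also to such a path in a copy of $H_2$. Isolated nodes of $\Gamma$ need no attention. We delete at most $\eta|C|$ nodes in each of three steps.

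**Step 1: bounded components, using $H_1$.** For large $n$, the power of two $2\omega^3$ divides $m$. Split $\mathbb Z_m$ into consecutive intervals of length $\omega$, and color them periodically with $\omega^2$ colors. Choose the color that occurs least often among the heads of the nodes of $C$, and delete the nodes with heads of that color. This deletes at most $\eta|C|$ nodes.

The remaining heads form arcs of length $\omega^3-\omega$, separated by $\omega\ge\ell$ deleted positions. No edge of $\Gamma$ joins two different arcs. So each remaining component lies in one copy of $H_1$ and has all its heads in one arc.

The paths corresponding to its edges flip only bits within distance $\omega$ of that arc. There are at most $2\omega^3$ such bits. The component therefore has at most $\omega^32^{2\omega^3}\le2^{3\omega^3}$ nodes.

**Step 2: bounded radius.** Choose a node $o$ of the current graph, and let $B_i$ be its ball of radius $i$ in that graph. Take the least $i\ge0$ with $|B_{i+1}|\le(1+\eta)|B_i|$. Then
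$$2^{\eta i}\le(1+\eta)^i\le|B_i|\le2^{3\omega^3},$$
so $i\le3\omega^5$.

Declare $B_i$ a *piece* and delete $B_{i+1}\setminus B_i$. Remove both sets from the current graph, and repeat until it is empty. This deletes at most $\eta|C|$ nodes in total, and no edge joins two different pieces.

**Step 3: tree separators, using $H_2$.** Consider a piece with $N\ge2$ nodes and center $o$. In a copy of $H_2$, its nodes lie within distance $3\omega^5\ell\le3\omega^6$ of $o$. The paths corresponding to its edges lie within distance $4\omega^6$ of $o$. For large $n$,
$$8\omega^6+1<\omega^8\le g,$$
so the ball of radius $4\omega^6$ around $o$ induces a tree.

Root this tree at $o$. Repeatedly choose a deepest vertex whose remaining subtree contains more than $M$ nodes of the piece. Mark that vertex and cut off its subtree. This marks at most $N/M$ vertices. If the marked vertices are removed from the original tree, each component contains at most $M$ nodes of the piece.

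Delete every node of the piece within distance $\ell$ of a marked vertex. A ball of radius $\ell$ in a cubic graph has at most $3\cdot2^\ell$ vertices, so this deletes at most $3\cdot2^\ell N/M=\eta N$ nodes. The path of any surviving edge avoids the marked vertices. Hence every surviving component has at most $M$ nodes. ∎

### D.3. Proof of Theorem 3

Let $\mathcal W$ be a finite-time topology, and remove its identity rounds. Let $\Lambda$ be the maximum of the three ratios in the theorem. We may assume that $\Lambda\le L\log k$, since otherwise we are done.

Transfer each $d_i$ to $V$ by a best assignment of $\mathcal W$ for that metric. Let $C\subseteq V$ be the cluster of $d_3$, and put $\alpha=|C|/n$. Then $\alpha\le2/L'=O(1/L)$.

Let $r_t$ now denote the larger of the BCDs of round $t$ under $d_1$ and $d_2$. We have $r_t\ge1$, so Lemma 4 gives
$$\tau\le\sum_tr_t=O(\Lambda k).\tag{3}$$
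In particular, $\tau\le k^2$ for large $n$.

Call a round *external* if it uses a link with an endpoint outside $C$. Such a round costs 1 under $d_3$. By Lemma 4, the number $S$ of external rounds is $O(\Lambda L)$.

Fix a power of two $\ell$ with $\log k\le\ell\le\omega$. Let $F(\ell)$ be the number of rounds with $r_t>\ell$. Take $\Gamma$ and $Z$ from Lemma 5. Partition $V$ into *parts*, namely the components of $\Gamma-Z$ and singletons for all other nodes. Let $\nu$ be the number of rounds in which the token of Appendix B.1 moves to a different part.

**Counting the changes of part.** There are three kinds of rounds.

- An external round contributes at most 1 to $\mathbb E\nu$.
- In a non-external round with $r_t>\ell$, the token can move only if $\xi_{t-1}\in C$. This has probability $\alpha$.
- In a non-external round with $r_t\le\ell$, any move follows an edge of $\Gamma$. It changes the part only if $\xi_{t-1}\in Z$ or $\xi_t\in Z$. This has probability at most $6\alpha/\omega^2$.

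Therefore
$$\mathbb E\nu\le S+\alpha F(\ell)+6\alpha\tau/\omega^2 .\tag{4}$$

**Encoding the walk.** For each change of part, write a flag bit 1, the index of the round, and the token's position within its current part just before that round. The new position is the unique out-neighbor in that round, so the decoder learns the new part. At the end, write a flag bit 0 and the final position within its part.

Each of these $\nu+1$ records has at most
$$1+\lceil\log\tau\rceil+\lceil\log M\rceil\le\ell+\tfrac{17}8\log k+5\le4\ell$$
bits. The coding bound and (4) give
$$k\le4\ell\big(1+S+6\alpha\tau/\omega^2\big)+4\ell\alpha F(\ell).\tag{5}$$

The first term on the right is $o(k)$, uniformly in $L$, $\ell$ and $\mathcal W$. Indeed, $L\le k^{1/4}$ and $\Lambda\le L\log k$ give
$$\ell(1+S)=O(k^{1/16}L^2\log k)=O(k^{9/16}\log k).$$
Also, (3) and $\alpha=O(1/L)$ give
$$\ell\alpha\tau/\omega^2=O(\alpha\Lambda k/\omega)=O(k^{15/16}\log k).$$
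For large $n$, (5) therefore implies
$$\ell F(\ell)\ge\frac k{8\alpha}.\tag{6}$$

**Summing over scales.** There are $\Omega(\log k)$ powers of two between $\log k$ and $\omega$. For each round $t$, the powers of two below $r_t$ sum to at most $2r_t$. Summing (6) over these values of $\ell$ gives
$$2\sum_tr_t\ \ge\ \sum_\ell\ell F(\ell)=\Omega\Big(\frac{k\log k}{\alpha}\Big)=\Omega(Lk\log k).$$
Comparing with (3) yields $\Lambda=\Omega(L\log k)=\Omega(L\log\log n)$. ∎
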